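# MMSE Dimension of Self-Similar Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $X$ be a real self-similar random variable, generated by finitely many contractions with arbitrary overlaps, and observed in Gaussian noise. If the logarithms of the contraction ratios are incommensurable (the non-lattice case), we show that the MMSE dimension of $X$ exists and equals its information dimension. In the lattice case, the product of snr and the minimum mean-square error (MMSE) is asymptotically periodic in snr (dB). We bound its oscillation relative to the information dimension, with constants that are sharp for every lattice system as the weights vary. Consequently, a system is non-lattice if and only if the MMSE dimension exists for all weights. For lattice systems that are strongly separated, or that generate i.i.d. digits in a base $M\ge3$, it fails to exist for almost all weights. Finally, among noises with a finite third moment and a density of bounded variation, only the Gaussian makes the two dimensions agree on all non-lattice inputs.**

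***Index Terms*—High-SNR asymptotics, information dimension, minimum mean-square error (MMSE), non-Gaussian noise, renewal theory, self-similar distributions.**

## I. Introduction

### A. Basic Setup

The high-SNR behavior of the MMSE reflects the fine structure of the input distribution. It is well understood for inputs without a singular component. This paper treats the basic class of singular inputs, the self-similar ones.

Throughout, the noise $N$ has zero mean and unit variance and is independent of $X$. Logarithms are natural, and $\mathsf{mmse}(V|Y)=\mathbb E[\mathsf{var}(V|Y)]$. We use the parametrization
$$\mathsf{snr}=e^{2t},\qquad \sigma=e^{-t},\qquad Y_t=X+\sigma N,$$
and study
$$G(t)=\mathsf{snr}\cdot\mathsf{mmse}(X|Y_t)=\mathsf{mmse}(N|Y_t)\in[0,1].\tag{1}$$
The lower and upper limits of $G(t)$ as $t\to\infty$ are the lower and upper *MMSE dimensions* $\underline{\mathscr D}(X,N)$ and $\overline{\mathscr D}(X,N)$ of Wu and Verdú [1]. When they agree we write $\mathscr D(X,N)$. We omit $N$ when it is Gaussian.

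If $X$ is bounded and has Rényi information dimension $d(X)$ [2], then [1, Th. 8]
$$\underline{\mathscr D}(X)\le d(X)\le\overline{\mathscr D}(X),\tag{2}$$
with equality for discrete-continuous mixtures. For inputs with i.i.d. $M$-ary digits, [1, Th. 16] shows that $G$ approaches a periodic function, whose mean is $d(X)$ when the noise is Gaussian. That theorem does not decide whether the periodic function is constant; the oscillation reported in [1] for the Cantor distribution was found numerically.

### B. Main Contributions

We strengthen [1, Th. 16] in four respects.

1. *All self-similar inputs.* Theorem 1 allows unequal ratios, negative ratios and arbitrary overlaps. For non-lattice systems, the MMSE dimension exists whenever the noise has a density, and (2) holds with equality.
2. *Size of the oscillation.* For lattice systems in Gaussian noise, Theorem 2 reverses (2) with the best possible constants. It also disproves the conjecture [1, (135)] that $d(X)$ is the midpoint of the two MMSE dimensions.
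3. *Occurrence of the oscillation.* For Gaussian noise, Theorem 3 shows that the periodic function is nonconstant for almost all weights, provided that the lattice system is strongly separated or is a digit system in a base $M\ge3$.
4. *Role of the noise.* Among noises with a finite third moment and a density of bounded variation, Theorem 4 shows that the link with information dimension characterizes the Gaussian law.

### C. Related Work

The closest result is [1, Th. 16]. Barletta, Dytso and Shamai [3] obtained almost sure versions of the limits in [1] for discrete, continuous and mixed inputs. Ghasemzadeh, Barletta and Dytso [4] compare MMSE dimension with a dimension based on excess error. We know of no earlier extension of [1, Th. 16] to general self-similar inputs.

The distinction between lattice and non-lattice systems, and the use of renewal theory, are classical in fractal geometry; see Lalley [5] and Gatzouras [6]. Kombrink and Winter [7] proved that oscillation occurs in the analogous problem for the Minkowski content on the line. These works assume separation. Here separation is replaced by a data-processing inequality, which extends the device of revealing one digit in [1, Lemma 9].

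The existence of $d(X)$ in the presence of overlaps, and the entropy formula behind (13) below, are known; see Feng and Hu [8], and [9] for a version with Gaussian smoothing. The extremal weights in Theorem 2 exploit the all-or-nothing transition of sparse priors, studied in [10]. Theorem 3 uses complex weights, as Peres [11] did for Lyapunov exponents. In our setting they yield quasi-analytic bounds, which are sufficient.

### D. Organization

Section II gives the definitions and the limit theorem. Section III compares MMSE dimension with information dimension. Section IV verifies the oscillation of the Cantor distribution by a short calculation, and Section V lists open questions. The longer proofs are in the appendices.

## II. Self-Similar Inputs

### A. Definitions

A *system* is a family of $m\ge2$ maps
$$S_i(x)=r_ix+a_i,\qquad 0<|r_i|<1,$$
with no common fixed point. *Weights* are probability vectors $p$ with positive entries; they form an open simplex $\Delta$. If $U_1,U_2,\dots$ are i.i.d. with law $p$, the associated *self-similar input* is
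$$X=\lim_{k\to\infty}S_{U_1}\circ\cdots\circ S_{U_k}(0).$$
Its support is the compact set $K=\bigcup_iS_i(K)$ [12]. With $U=U_1$, we have $X=S_U(X')$, where $X'$ is a copy of $X$ independent of $U$. For a word $w$, we write $S_w$ for the composition and $r_w,p_w$ for the products along $w$.

The input has no atoms. Otherwise the heaviest atoms would form a finite set invariant under every expanding map $S_i^{-1}$, and such a set is a common fixed point.

*Definition 1:* Put $\ell_i=-\log|r_i|$ and $\chi=\sum_ip_i\ell_i$. The system is

- *lattice with span* $L>0$ if the $\ell_i$ generate the group $L\mathbb Z$, and *non-lattice* if there is no such $L$;
- *nonoverlapping* if the sets $S_i(J)$ are disjoint subsets of $J$ for some bounded open interval $J$;
- *strongly separated* if the sets $S_i(K)$ are disjoint;
- a *digit system in base* $M$ if its maps are $(x+j)/M$, with $j$ ranging over a subset of $\{0,\dots,M-1\}$.

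Digit systems are nonoverlapping and lattice, with span $\log M$.

### B. High-SNR Limit

*Theorem 1:* Let $X$ be a self-similar input.

1. If the system is non-lattice and $N$ has a density, then $\mathscr D(X,N)$ exists. For Gaussian noise,
$$\mathscr D(X)=d(X).\tag{3}$$
2. Let the system be lattice with span $L$, and let $N$ be arbitrary. There are $T\in\{L,2L\}$ and a $T$-periodic function $\Phi$ such that
$$\lim_{k\to\infty}G(t+kT)=\Phi(t)\quad\text{for all }t.\tag{4}$$
One can take $T=L$ if all $r_i>0$ or if $N$ is symmetric. If $N$ has a density or the system is nonoverlapping, then
$$G(t)=\Phi(t)+o(1),\qquad t\to\infty.\tag{5}$$
For Gaussian noise, $\Phi$ is continuous and its mean is $d(X)$.

*Proof:* Appendix B. ∎

For digit systems, the second part is [1, Th. 16]. The first part provides singular inputs that do not oscillate.

*Example 1:* The maps $x/2$ and $(x+2)/3$ with equal weights generate a singular input with $\mathscr D(X)=\log4/\log6$.

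## III. MMSE Dimension Versus Information Dimension

### A. Sharp Bounds in the Lattice Case

*Theorem 2:* Fix a lattice system with span $L$, and let $N$ be Gaussian.

1. For all weights,
$$\frac{2L}{e^{2L}-1}\,d(X)\le\underline{\mathscr D}(X)\le\overline{\mathscr D}(X)\le\frac{2L}{1-e^{-2L}}\,d(X).\tag{6}$$
2. There is a sequence of weights along which $\underline{\mathscr D}(X)/d(X)$ and $\overline{\mathscr D}(X)/d(X)$ converge to the two constants in (6).
3. If the fixed point of $S_i$ is fixed by no other map of the system, then $\mathscr D(X)$ does not exist when $p_i$ is sufficiently close to one.

*Proof:* Appendix C. ∎

Theorems 1 and 2 give a criterion that requires no separation.

*Corollary 1:* A system is non-lattice if and only if $\mathscr D(X)$ exists for all weights.

*Remark 1:* Along the sequence in Theorem 2,
$$\frac{\underline{\mathscr D}(X)+\overline{\mathscr D}(X)}{2d(X)}\to L\coth L>1.$$
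Thus every lattice system, including the one defining the Cantor set, has weights that violate the midpoint conjecture [1, (135)].

### B. Oscillation for Almost All Weights

Under separation, oscillation is not confined to strongly biased weights.

*Theorem 3:* Consider a strongly separated lattice system, or a digit system in a base $M\ge3$. The weights for which $\mathscr D(X)$ exists form a Lebesgue-null subset of $\Delta$. If $m=2$, this subset is finite.

*Proof:* Appendix D. ∎

Exceptional weights can occur: equiprobable digits on $\{0,\dots,M-1\}$ give the uniform distribution.

### C. Non-Gaussian Noise

Call $N$ *regular* if $\mathbb E|N|^3<\infty$ and $N$ has a density of bounded variation. Gaussian, uniform, Laplace and centered exponential noises are regular. A numerical experiment in [1, Sec. V-B] indicates that (2) fails for uniform noise. In fact it fails for every regular non-Gaussian noise.

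*Theorem 4:* For regular $N$, the following are equivalent:

(a) $N$ is Gaussian.

(b) $\mathscr D(X,N)=d(X)$ for every input generated by a non-lattice system.

(c) The mean of $\Phi$ equals $d(X)$ for every input generated by a digit system.

*Proof:* Appendix E. ∎

## IV. The Cantor Distribution

Theorem 3 does not settle any prescribed weight vector. For the Cantor distribution, an explicit estimator confirms the oscillation computed in [1].

*Proposition 1:* If $X$ has i.i.d. ternary digits equiprobable on $\{0,2\}$, then
$$\underline{\mathscr D}(X)<0.629<\log_32<\overline{\mathscr D}(X).$$

*Proof:* For an integer $k\ge0$, let $Y=3^kX-\frac12+\frac N{2\pi}$, which corresponds to $\mathsf{snr}=4\pi^29^k$. Modulo 2, the variable $3^kX-\frac12$ is distributed as $\sum_{j\ge1}\pm3^{-j}$ with independent fair signs. Hence
$$c_n:=\mathbb E\cos(\pi nY)=e^{-n^2/8}\prod_{j\ge1}\cos(\pi n3^{-j}).$$
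Estimate $N$ by $\sum_{n=1}^6b_n\sin(\pi nY)$, where $b=\frac1{10}(9,-12,4,-4,1,-1)$. By Gaussian integration by parts, the mean-square error is
$$\mathcal E=1-\sum_nnb_nc_n+\frac12\sum_{n,l}b_nb_l(c_{|n-l|}-c_{n+l}).$$
Collecting terms gives
$$\begin{aligned}200\,\mathcal E={}&459-534c_1+583c_2-128c_3+146c_4+50c_5-10c_6\\&+74c_7-48c_8+16c_9-9c_{10}+2c_{11}-c_{12}.\end{aligned}$$
The following values are accurate to within $10^{-4}$.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9–12 |
|---|---|---|---|---|---|---|---|---|---|
| $c_n$ | .4115 | −.2253 | −.1514 | −.0104 | −.0031 | −.0041 | −.0006 | .0001 | 0 |

Thus $200\,\mathcal E<125.61+0.17$ for every $k$, which gives the first inequality. The last one follows because $\Phi$ is continuous and has mean $\log_32=0.6309\ldots$ ∎

## V. Conclusion

For self-similar inputs in Gaussian noise, the arithmetic of the contraction ratios decides whether the MMSE dimension exists for all weights. In the lattice case it also determines the largest relative oscillation.

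Three questions are left open. The first is whether the exceptional set in Theorem 3 is empty under strong separation. The second is whether that theorem extends to binary digits, for which we prove oscillation only under strong bias. The third is whether the density assumption can be removed from the non-lattice part of Theorem 1.

## Appendix A: Continuity of the MMSE

In the appendices, $C$ and $c$ denote positive constants that may change from line to line. The first lemma uses the truncation argument of [1, Lemma 7].

*Lemma 1:* Suppose the laws of $(V,Y)$ and $(V',Y')$ are within $\delta$ in total variation. For every $A>0$,
$$|\mathsf{mmse}(V|Y)-\mathsf{mmse}(V'|Y')|\le4A^2\delta+\tau_A(V)+\tau_A(V'),$$
where $\tau_A(V)=2\|V\|_2\|V\mathbf 1_{\{|V|>A\}}\|_2$. If the third absolute moments of $V,V'$ are bounded, the difference is at most $C\delta^{1/5}$.

*Proof:* The map $V\mapsto\sqrt{\mathsf{mmse}(V|Y)}$ is a seminorm dominated by $\|V\|_2$. Hence replacing $V$ by $V\mathbf 1_{\{|V|\le A\}}$ changes the MMSE by at most $\tau_A(V)$. After truncation, estimators can be restricted to $[-A,A]$, so the loss lies in $[0,4A^2]$. For the last claim, take $A=\delta^{-2/5}$. ∎

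In particular, the lemma bounds the benefit of side information that can be guessed from $Y$ with error probability $\delta$.

*Lemma 2:*

1. If $N$ has a density, then $G$ is uniformly continuous.
2. Let $N$ be regular and independent of $(X,\tilde X)$, and let $|X-\tilde X|\le\eta\sigma$ with $\eta\le1$. For every Borel map $F$,
$$\big|\mathsf{mmse}(N|F(X+\sigma N))-\mathsf{mmse}(N|F(\tilde X+\sigma N))\big|\le C\eta^{1/5},$$
where $C$ depends only on the law of $N$.

*Proof:* With $N'=e^{-h}N$, we have $G(t+h)=e^{2h}\mathsf{mmse}(N'|X+\sigma N')$. As $h\to0$, the law of $N'$ tends to that of $N$ in total variation. Lemma 1 then applies uniformly in $t$.

For the second part, put $N'=N+(\tilde X-X)/\sigma$, so that $\tilde X+\sigma N=X+\sigma N'$. Conditioning on $(X,\tilde X)$ and using bounded variation shows that the laws of $(X,N')$ and $(X,N)$ are within $C\eta$. Apply Lemma 1 and $|N'-N|\le\eta$. ∎

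## Appendix B: Proof of Theorem 1

We use the renewal theorem [13, Ch. XI] in the following form. Let $\xi_1,\xi_2,\dots$ be i.i.d. positive variables with finite mean, and let $\nu$ be the sum over $k\ge0$ of the laws of $\xi_1+\dots+\xi_k$. Then $\nu$ is uniformly bounded on intervals of a given length. If $\xi_1$ is non-lattice, $\nu([s,s+h])\to h/\mathbb E\xi_1$ as $s\to\infty$. If it has span $T$, then $\nu(\{kT\})\to T/\mathbb E\xi_1$.

### A. Renewal Equation

If all $r_i>0$ or $N$ is symmetric, let $W=U_1$. Otherwise, let $W$ be the shortest nonempty initial segment of $U_1U_2\cdots$ with $r_W>0$. Its length has a geometric tail. In both cases put $\xi=-\log|r_W|$.

The group generated by the values of $\xi$ contains every $2\ell_i$ and is contained in the group generated by the $\ell_i$. So $\xi$ is non-lattice when the system is, and otherwise has span $T\in\{L,2L\}$.

Given $W$, the input is an affine image of a copy of $X$. Therefore $\mathsf{mmse}(N|Y_t,W)=\mathbb EG(t-\xi)$. Side information cannot increase the MMSE, so
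$$z(t):=G(t)-\mathbb EG(t-\xi)\ge0.\tag{7}$$
Since $G(t)\le e^{2t}\mathsf{var}X$, iteration gives $G=z*\nu$. Telescoping gives
$$\int_{-\infty}^sz=\mathbb E\int_{s-\xi}^sG\le\mathbb E\xi\tag{8}$$
and, in the lattice case,
$$\sum_{k\le0}z(t+kT)=\mathbb E\sum_{0\le j<\xi/T}G(t-jT)\le\frac{\mathbb E\xi}T.\tag{9}$$
Thus $z$ is integrable, and in the lattice case it is summable on every coset of $T\mathbb Z$.

In the non-lattice case, dominated convergence yields, for each $h>0$,
$$\frac1h\int_t^{t+h}G=\frac1h\int z(s)\,\nu([t-s,t-s+h])\,ds\to\frac1{\mathbb E\xi}\int z.$$
If $N$ has a density, Lemma 2 lets us send $h\to0$, and $G$ converges.

In the lattice case, dominated convergence in $G=z*\nu$ gives (4) with
$$\Phi(t)=\frac T{\mathbb E\xi}\sum_{k\in\mathbb Z}z(t+kT).\tag{10}$$
If $N$ has a density, the functions $G(\cdot+kT)$ are equicontinuous. Then $\Phi$ is continuous and (5) holds.

In both cases, the average
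$$\mathscr D^*(X,N):=\lim_{s\to\infty}\frac1s\int_0^sG=\frac1{\mathbb E\xi}\int z\tag{11}$$
exists.

### B. Nonoverlapping Lattice Systems

Cut $U_1U_2\cdots$ into i.i.d. blocks distributed as $W$. Concatenate blocks until their values of $\xi$ first sum to at least $nT$. Call the resulting word $V_n$, and write the sum as $nT+O_n$. By the renewal theorem,
$$\mathbb P\{O_n=jT\}\to\frac T{\mathbb E\xi}\,\mathbb P\{\xi>jT\},\qquad j\ge0,$$
so $O_n$ converges in total variation.

We have $X=S_{V_n}(X')$ with $X'$ independent of $V_n$. The intervals $S_v(J)$, for the possible values $v$ of $V_n$, are disjoint. Also $X'\in J$ almost surely, because $K\subset\bar J$ and $X'$ has no atoms. Hence, for $t\in[0,T]$, the word $V_n$ can be read from $Y_{t+(n+j)T}$ unless
$$|N|\ge e^{jT-O_n}\operatorname{dist}(X',\partial J).$$
The probability of this event tends to zero as $j\to\infty$, uniformly in $n$. By Lemma 1,
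$$\lim_{j\to\infty}\ \sup_{n\ge1,\ t\in[0,T]}\big|G(t+(n+j)T)-\mathbb EG(t+jT-O_n)\big|=0.$$
For fixed $j$, the expectation converges uniformly in $t$ as $n\to\infty$. So $G(\cdot+kT)$ is uniformly Cauchy on $[0,T]$, which proves (5).

### C. Gaussian Noise

The I-MMSE relation [14] reads
$$I(X;Y_s)=\int_{-\infty}^sG.\tag{12}$$
For bounded $X$, the lower and upper limits of $I(X;Y_s)/s$ are the lower and upper information dimensions [15], [1, Th. 6]. Hence $d(X)$ equals the average (11). This completes the proof. ∎

We record one consequence. By (8) and (12),
$$\int_{-\infty}^sz=I(X;Y_s)-I(X;Y_s|U)=I(U;Y_s).$$
Therefore, for Gaussian noise,
$$\chi\,d(X)=\int z=\lim_{s\to\infty}I(U;Y_s)\le H(p).\tag{13}$$

## Appendix C: Proof of Theorem 2

In Gaussian noise the MMSE is nonincreasing in $\mathsf{snr}$. Hence, for $u\ge0$,
$$\Phi(t-u)\ge e^{-2u}\Phi(t),\qquad\Phi(t+u)\le e^{2u}\Phi(t).$$
Averaging over $u\in[0,L]$ gives (6).

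For the other claims, single out one map, say $S_1$, and translate so that $S_1(0)=0$. Put $v_j=S_j(0)$ and $\zeta(u)=2e^{2u}\mathbf 1_{\{u<0\}}$.

*Lemma 3:* Consider a sequence of weights with $\epsilon=1-p_1\to0$ and $p_j/\epsilon\to q_j$ for $j\ne1$. Suppose $v_j\ne0$ whenever $q_j>0$. With $t_\epsilon=\frac12\log(2\log\frac1\epsilon)$, for every $u$,
$$\liminf\frac{z(t_\epsilon+u)}{H(p)}\ge\sum_{j:q_j>0}q_j\,\zeta(u+\log|v_j|).\tag{14}$$

*Proof:* Write $Y=Y_{t_\epsilon+u}$, so that $\sigma^{-2}=2e^{2u}\log\frac1\epsilon$. By orthogonality,
$$z(t_\epsilon+u)=\sigma^{-2}\,\mathbb E\big(\mathbb E[X|Y,U]-\mathbb E[X|Y]\big)^2.\tag{15}$$
If $U_1=\dots=U_k=1$, then $|X|\le C|r_1|^k$. So $\mathbb P\{|X|>\delta\}\le C_\delta\epsilon$ for each $\delta>0$. Conditionally on $U=j$, the variables $X$, $Y$ and $\mathbb E[X|Y,U]$ therefore tend to $v_j$ in mean square.

Suppose $e^u|v_j|<1$, and take $\delta>0$ so small that $\beta=e^{2u}(|v_j|+2\delta)^2<1$. For $|y-v_j|\le\delta$, Bayes' rule gives
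$$\mathbb P\{|X|>\delta\mid Y=y\}\le\frac{C_\delta\epsilon}{(1-C_\delta\epsilon)\,\epsilon^\beta}\to0.$$
Since $X$ is bounded and $\delta$ can be arbitrarily small, $\mathbb E[X|Y]\to0$ in probability conditionally on $U=j$. This index thus contributes at least $p_j\sigma^{-2}(v_j^2-o(1))$ to (15). Finally, $H(p)\sim\epsilon\log\frac1\epsilon$. ∎

Let $s(u)=L\sum_k\zeta(u+kL)$. This function is $L$-periodic, has mean one, and satisfies
$$s(u)=\frac{2Le^{2u}}{1-e^{-2L}},\qquad-L\le u<0.$$
Its infimum and supremum are the constants in (6). By (10), (14) and Fatou's lemma,
$$\liminf\frac{\chi\,\Phi(t_\epsilon+u)}{H(p)}\ge\Psi(u):=\sum_{j:q_j>0}q_j\,s(u+\log|v_j|).$$
The functions on the left are nonnegative and have mean at most one by (13), while $\Psi$ has mean one. It follows that they converge to $\Psi$ in $L^1[0,L]$ and that $\chi d(X)/H(p)\to1$. Hence
$$\frac{\Phi(t_\epsilon+\cdot)}{d(X)}\to\Psi\quad\text{in }L^1[0,L].\tag{16}$$

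Since the maps have no common fixed point, some $v_j$ is nonzero. Choose weights with $q_j=1$. Then $\Psi$ is a translate of $s$, and (16) together with (6) proves the second claim.

Suppose the third claim failed for $S_1$. There would be weights with $\epsilon\to0$ and constant $\Phi$, and along a subsequence the vector $q$ would exist. By (16), $\Psi$ would be constant almost everywhere. This is impossible, because $\Psi$ is strictly increasing between its finitely many jumps in a period. ∎

## Appendix D: Proof of Theorem 3

### A. Reduction to a Derivative Bound

If a digit system is not strongly separated, its alphabet contains $0$, $M-1$ and two consecutive digits. Since $M\ge3$, it then contains a digit other than $0$ and $M-1$. For such a system, call the convex sets $\{p\in\Delta:p_0=\kappa p_{M-1}\}$, $\kappa>0$, the *slices*. For a strongly separated system, the only slice is $\Delta$.

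*Lemma 4:* Fix $t$ and a compact segment in a slice. Along the segment, $p\mapsto\chi\Phi(t)$ is smooth, and its $n$th derivative is bounded in modulus by
$$C^{n+1}n!\,\log^n(n+2).\tag{17}$$

We first deduce the theorem. By the Denjoy–Carleman theorem [16, Th. 1.3.8], a function on an interval that satisfies (17) and vanishes to infinite order at a point is identically zero. Its hypothesis holds because $\sum_n1/(n\log(n+2))=\infty$. In particular, a nonzero function satisfying (17) has isolated zeros.

In the systems under consideration, the maps have distinct fixed points. Each slice has a vertex of $\Delta$ in its closure. By Theorem 2, it therefore contains a point $p^*$ at which $\Phi(t_1)\ne\Phi(t_2)$ for some $t_1,t_2$.

The Borel function $p\mapsto\chi[\Phi(t_1)-\Phi(t_2)]$ then has isolated zeros on every line through $p^*$ within the slice. By polar coordinates, the weights with constant $\Phi$ are null in the slice. By Fubini's theorem, they are null in $\Delta$.

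If $m=2$, the system is strongly separated. The exceptional weights have no accumulation point in $\Delta$, and by Theorem 2 they avoid neighborhoods of both endpoints. So they are finite in number.

It remains to prove Lemma 4.

### B. Complex Weights

Let $v$ be the direction of the segment and put $p(\theta)=p+\theta v$ for complex $\theta$. All constants below are uniform for $p$ on the segment. For $|\theta|\le c$, we have $\sum_ip_i(\theta)=1$, and $\sum_i|p_i(\theta)r_i|$ is bounded by a constant less than one.

Fix $x_0\in K$. For $h$ Lipschitz on the convex hull $\hat K$ of $K$, define
$$E_\theta h=\lim_{k\to\infty}\sum_{|w|=k}p_w(\theta)\,h(S_wx_0).$$
Successive sums differ by at most $C\operatorname{Lip}(h)(\sum_i|p_i(\theta)r_i|)^k$. Hence $E_\theta h$ is holomorphic in $\theta$, and
$$|E_\theta h-h(x_0)|\le C\operatorname{Lip}(h).\tag{18}$$
For real $\theta$, it is the expectation of $h(X)$ under $p(\theta)$. Also, $E_\theta h=\sum_wp_w(\theta)E_\theta(h\circ S_w)$ whenever $w$ ranges over a finite complete prefix code.

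Given $y$ and $\sigma$, set
$$h(x)=\frac{e^{-(y-x)^2/2\sigma^2}}{\sqrt{2\pi}\,\sigma},\qquad\tilde h(x)=\frac{y-x}\sigma\,h(x),$$
$$f_i(\theta)=p_i(\theta)E_\theta(h\circ S_i),\qquad g_i(\theta)=p_i(\theta)E_\theta(\tilde h\circ S_i).$$
Put $f=\sum_if_i$ and $g=\sum_ig_i$. For real $\theta$,
$$G=1-\int\frac{g^2}f\,dy,\qquad z=\sum_{i<j}\int z_{ij}\,dy,\qquad z_{ij}=\frac{f_if_j}f\Big(\frac{g_i}{f_i}-\frac{g_j}{f_j}\Big)^2.$$
By (9) and (10),
$$\frac{\chi\Phi(t)}L=\sum_ip_i\sum_{0\le j<\ell_i/L}G(t-jL)+\sum_{k\ge1}z(t+kL).\tag{19}$$
The values of $\sigma$ occurring in (19) are bounded above.

Fix a small $\eta>0$, and let $R_w=\sup_{x\in S_w\hat K}|y-x|/\sigma$. Call $w$ *fine* if $|r_w|(1+R_w)^2\le\eta\sigma$. For a fine word, $h$ varies by a factor of at most $e^{C\eta}$ on $S_w\hat K$, and both $h\circ S_w$ and $\tilde h\circ S_w$ have Lipschitz constant at most $C\eta E_0(h\circ S_w)$. So (18) gives
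$$\left|\frac{E_\theta(h\circ S_w)}{E_0(h\circ S_w)}-1\right|\le C\eta,\qquad\frac{|E_\theta(\tilde h\circ S_w)|}{E_0(h\circ S_w)}\le C(1+R_w).\tag{20}$$

### C. Disjoint Pieces

Put $R=(1+|y|)/\sigma$. All words of length $\lceil C\log(2+R)\rceil$ are fine. On the disc
$$|\theta|\le c/\log(2+R),\tag{21}$$
they satisfy $|p_w(\theta)/p_w-1|\le\eta$. Summing (20) gives
$$|f_i(\theta)/f_i(0)-1|\le\tfrac12,\qquad|g_i(\theta)|\le C(1+R)f_i(0),\tag{22}$$
and the same bounds hold for $f,g$. Thus $z_{ij}$ is holomorphic on (21), with
$$|z_{ij}|\le C(1+R)^2\min\{f_i(0),f_j(0)\}.$$

If $S_iK$ and $S_jK$ are disjoint, one of them is at distance at least $c(1+|y|)$ from $y$. The minimum is then at most $\sigma^{-1}e^{-cR^2}$. For $n\ge1$ we have
$$\log^n(2+R)\le(1+R/n)^n\log^n(n+2)\le e^R\log^n(n+2).\tag{23}$$
Cauchy's estimate on (21) therefore yields
$$\int\big|\partial_\theta^nz_{ij}\big|_{\theta=0}\,dy\le C^{n+1}n!\,\log^n(n+2)\,e^{-c/\sigma^2}.$$
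This is summable over $\sigma=e^{-t-kL}$.

For each fixed $\sigma$, the same argument applies to $g^2/f$ and to every $z_{ij}$, since $f(0)\le Ce^{-cy^2}$. The pointwise bounds are uniform along the segment, which justifies differentiating under the integrals and the sum. This proves Lemma 4 under strong separation.

### D. Touching Pieces

It remains to treat a digit system and a pair $j=i+1$ whose pieces meet at $b=j/M$. We may assume $M^{-k}\le\sigma<M^{1-k}$ with $k\ge1$. Now put $R=|y-b|/\sigma$. Within a slice,
$$\alpha(\theta):=p_0(\theta)/p_0=p_{M-1}(\theta)/p_{M-1}.$$

For $0\le n<k$, let $B_n$ be the event that the first $k-n$ digits are $(i,M-1,\dots,M-1)$ or $(j,0,\dots,0)$. For $n\ge k$, let $B_n$ be the whole space. On $B_n$ we have $|X-b|\le M^n\sigma$, and outside $B_{n-1}$ we have $|X-b|\ge M^{n-2}\sigma$.

Let $n_0$ be the least integer with $M^{n_0}\ge C_1(1+R)$, where $C_1$ is a large constant. Partition the space into $A_{n_0}=B_{n_0}$ and $A_n=B_n\setminus B_{n-1}$ for $n>n_0$. Split $A_n$ into words of length $k+3n$. These words have three properties.

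- They are fine, because $R_w\le2M^n$ and $|r_w|\le\sigma M^{-3n}$.
- They have at most $4n+1$ digits other than $0$ and $M-1$. Hence $p_w(\theta)/p_w=\alpha^k\exp(O(n|\theta|))$.
- For $n>n_0$, their total contribution to any of $f_i(0),f_j(0),f(0)$ is a fraction at most $C^ne^{-cM^{2n}}$ of that quantity.

To see the last property, compare with $B_0$. The ratio of the probabilities of $B_n$ and $B_0$ is at most $C^n$, also after restricting the first digit to $i$ or to $j$. Moreover, $|y-X|/\sigma$ is at least $M^{n-2}-R$ on $A_n$ and at most $R+1$ on $B_0$.

Take $C_1$ large, and then the constant in (21) small. Summing (20) over these words gives, on (21),
$$\left|\frac{F(\theta)}{\alpha^kF(0)}-1\right|\le\frac12\quad(F=f_i,f_j,f),$$
$$|g_l(\theta)|\le C|\alpha|^k(1+R)f_l(0)\quad(l=i,j).$$
Hence $z_{ij}$ is holomorphic there, and $|z_{ij}|\le C|\alpha|^k(1+R)^2\min\{f_i(0),f_j(0)\}$.

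One of the two pieces lies on the side of $b$ opposite to $y$. With $\beta=\max\{p_0,p_{M-1}\}<1$, summation over the events $B_n$ gives
$$\min\{f_i(0),f_j(0)\}\le\sigma^{-1}e^{-R^2/2}\,\mathbb Ee^{-(X-b)^2/2\sigma^2}\le C\sigma^{-1}e^{-R^2/2}\beta^k.$$
Shrink (21) so that $|\alpha|\beta\le\vartheta<1$. By Cauchy's estimate and (23), the integral of the $n$th derivative of $z_{ij}$ is bounded by (17) times $\vartheta^k$. Each $k$ occurs at most once in the series in (19), so the lemma follows. ∎

## Appendix E: Proof of Theorem 4

Theorem 1 gives (a)⇒(b). We show that (b) implies the identity in (c) for all digit systems with full alphabet, and that this special case implies (a). Since Theorem 1 also gives (a)⇒(c), this suffices.

### A. From Non-Lattice Inputs to Digits

Let $X$ have i.i.d. digits with full alphabet. Replace the map $x/M$ by $rx$, where $\frac1{2M}<r<\frac1M$ and $\log r/\log M$ is irrational. Let $X_r$ be the resulting non-lattice input, built from the same indices, and let $z_r$ be its function (7).

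As $r\uparrow1/M$, we have $X_r\to X$ uniformly. By Lemma 2, $z_r\to z$ pointwise. We now dominate $z_r$. For $t\le0$, we have $z_r(t)\le e^{2t}$.

An interval of length $(2M)^{-k}$ meets at most three of the intervals $S_w[0,1]$ with $|w|=k$. Its probability is therefore at most $3(\max_jp_j)^k$. Hence, for $t>0$, the guess $\lfloor MY_t\rfloor$ of $U$ has error probability at most
$$\mathbb P\{|N|>\sigma^{-1/2}\}+\mathbb P\{\operatorname{dist}(X_r,M^{-1}\mathbb Z)\le\sigma^{1/2}\}\le C\sigma^c.$$
By Lemma 1, $z_r(t)\le Ce^{-ct}$ uniformly in $r$.

By (11), $\mathscr D^*(X_r,N)\to\mathscr D^*(X,N)$. The same argument with Gaussian noise gives $d(X_r)\to d(X)$. So (b) implies
$$\mathscr D^*(X,N)=d(X)=H(p)/\log M.\tag{24}$$
From now on we assume only (24), for all bases and all weights.

### B. An Identity on the Circle

Let $\rho$ be a strictly positive trigonometric polynomial of period one and mean one. Let $Z$ have density $\rho$ on $[0,1)$, independently of all other variables, and put
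$$\Lambda(\sigma)=1-\mathsf{mmse}(N\mid Z+\sigma N\bmod1).$$
We claim that
$$\int_0^\infty\Lambda(\sigma)\frac{d\sigma}\sigma=\int_0^1\rho\log\rho.\tag{25}$$

For $M$ larger than the degree of $\rho$, the numbers $p_j=\rho(j/M)/M$ are weights. By (24), the corresponding input satisfies
$$(1-\mathscr D^*(X,N))\log M\to\int_0^1\rho\log\rho,\qquad M\to\infty.\tag{26}$$
Let $M^{-1/2}\le\sigma\le M^{1/2}$, so that $t$ ranges over one period. We have
$$\mathsf{mmse}(N\mid U+X'+\sigma N)\le\Phi(t)\le\mathsf{mmse}(N\mid X'+\sigma N\bmod1),\tag{27}$$
where

- the left inequality holds because $MX=U+X'$ and, by (7), $G(t+k\log M)$ is nondecreasing in $k$;
- the right inequality holds because $M^kX$ has the law of $X'$ modulo one.

The variable $X'$ can be coupled within distance $1/M$ of a variable with density $\rho(\lfloor Mx\rfloor/M)$. The latter is within $C/M$ of $Z$ in total variation. By Lemmas 1 and 2, replacing $X'$ by $Z$ changes either side of (27) by $O(M^{-1/10})$. The right side becomes $1-\Lambda(\sigma)$.

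On the left, with $V=Z+\sigma N$, the observation is equivalent to the pair $(V\bmod1,\ U+\lfloor V\rfloor)$. For each integer $n$, the laws of $U+n$ and $U$ are within $C|n|/M$. So replacing the second coordinate by the independent variable $U$ changes the joint law with $N$ by at most $C(1+\sigma)/M$. By Lemma 1,
$$\Phi(t)=1-\Lambda(\sigma)+O(M^{-1/10})$$
uniformly over the period. Integrating and using (26) proves (25).

### C. Fourier Expansion

Put $\varphi(a)=\mathbb Ee^{-iaN}$ and $\gamma(a)=\mathbb E[Ne^{-iaN}]=i\varphi'(a)$. Then
$$|\gamma(a)|\le C\min\{|a|,|a|^{-1/2}\}.\tag{28}$$
The first bound uses $\mathbb EN=0$. For the second, let $f_N$ be the noise density. For $A\ge1$, the function $xf_N(x)\mathbf 1_{\{|x|\le A\}}$ has variation at most $CA$. So $|\gamma(a)|\le CA/|a|+1/A$, and we take $A=|a|^{1/2}$.

For a tuple $\lambda=(\lambda_1,\dots,\lambda_k)$, write $\varphi_j=\varphi(a\lambda_j)$ and $\gamma_j=\gamma(a\lambda_j)$. Define
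$$P_0=\prod_j\varphi_j,\qquad P_1=\sum_j\gamma_j\prod_{h\ne j}\varphi_h,\qquad P_2=\sum_{j\ne l}\gamma_j\gamma_l\prod_{h\ne j,l}\varphi_h,$$
where the last sum is over ordered pairs.

Suppose $k\ge2$ and the $\lambda_j$ are nonzero integers with sum zero. In (25), take
$$\rho(x)=1+2\operatorname{Re}\sum_jc_je^{2\pi i\lambda_jx},\qquad\sum_j|c_j|<\tfrac12.$$
With $a=2\pi\sigma$, we have $\Lambda(\sigma)=\int_0^1g^2/f$, where
$$f(y)=1+2\operatorname{Re}\sum_jc_j\varphi_je^{2\pi i\lambda_jy},\qquad g(y)=2\operatorname{Re}\sum_jc_j\gamma_je^{2\pi i\lambda_jy}.$$
By (28), both sides of (25) are absolutely convergent power series in the $c_j$ and $\bar c_j$. The coefficient of $c_1\cdots c_k$ on the right is $(-1)^k(k-2)!$. On the left it is that number times $\int_0^\infty P_2\,da/a$. Therefore
$$\int_0^\infty P_2(a)\frac{da}a=1.\tag{29}$$
By scaling, (29) holds for every nonempty tuple of nonzero rationals with sum zero.

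### D. Identification of the Noise

Fix such a tuple, or the empty tuple, for which $P_0=1$ and $P_1=P_2=0$. For rational $b>0$, append $n^2$ pairs $(b/n,-b/n)$. Put
$$x=ab/n,\qquad\psi=|\varphi(x)|^2,\qquad s=2\operatorname{Re}\big(\gamma(x)\overline{\varphi(x)}\big).$$
The function $P_2$ of the enlarged tuple is
$$P_2\psi^{n^2}+2n^2P_1s\,\psi^{n^2-1}+P_0\big[n^2(n^2-1)s^2\psi^{n^2-2}+2n^2|\gamma(x)|^2\psi^{n^2-1}\big].\tag{30}$$
Let $\kappa=\mathbb EN^3$. As $x\to0$,
$$\psi=1-x^2+o(x^2),\qquad|\gamma(x)|^2=x^2+o(x^2),\qquad s=-\kappa x^2+o(x^2).$$

We may let $n\to\infty$ in (29), for the following reasons.

- For $x\le1$, we have $\psi\le e^{-cx^2}$ and $|s|\le Cx^2$. Thus, for $n\ge2$, (30) is bounded by $C(a^2+a^4)e^{-ca^2}$.
- For $x>1$, we have $\psi\le\vartheta<1$, because $N$ has a density. By (28), this range contributes $O(n^4\vartheta^{n^2-2})$.

With $u=a^2b^2$, the limit is
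$$\int_0^\infty e^{-u}\big[P_2-2\kappa uP_1+(\kappa^2u^2+2u)P_0\big]\frac{da}a=1.\tag{31}$$
For the empty tuple this says $1+\kappa^2/2=1$, so $\kappa=0$. For a general tuple, integrating the term $2uP_0$ by parts now gives
$$\int_0^\infty e^{-a^2b^2}\Big[\frac{P_2(a)}a+P_0'(a)\Big]da=0.$$
The bracket is bounded and continuous, so this identity extends to all $b>0$. Uniqueness of Laplace transforms yields
$$P_2(a)+aP_0'(a)=0,\qquad a>0.\tag{32}$$

Finally, take $\lambda=(1,-\frac1n,\dots,-\frac1n)$, with $n$ negative entries. For fixed $a$, as $n\to\infty$, we have $\varphi(-a/n)^n\to1$ and $n\gamma(-a/n)\to ia$. Hence
$$P_2(a)\to-2a\varphi'(a)-a^2\varphi(a),\qquad P_0'(a)\to\varphi'(a).$$
By (32), $\varphi'(a)=-a\varphi(a)$. Therefore $\varphi(a)=e^{-a^2/2}$, and $N$ is Gaussian. ∎
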